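# Learning by Surrogate Gradients in Spiking Networks: Consistency Theory and Training Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of a spiking neural network (SNN) is piecewise constant in its weights. Such networks are nevertheless trained by backpropagation, with the derivative of a spike replaced by an ad hoc surrogate. The resulting vector is in general not the gradient of any function. What, then, does it compute? We answer this question for deterministic leaky integrate-and-fire networks with subtractive reset, in the limit of many spikes per time constant. For arbitrary recurrent connectivity and time-varying inputs, the surrogate gradient approaches the exact gradient of a ReLU network that does not depend on the surrogate. We give an error rate that is sharp for compactly supported surrogates, and an exact condition on the surrogate's tail. Training guarantees for unmodified surrogate gradient descent follow.

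## 1 Introduction

How can a network that communicates in all-or-none events be trained by following derivatives? Practitioners have a working answer. They keep the spikes in the forward pass and use a bump function, the surrogate, as the derivative of the threshold in the backward pass [11]. The method succeeds, and the shape of the bump matters remarkably little [19]. Theorists have had less success. Gygax and Zenke [4] show that surrogate gradients are generally not gradients and can have the wrong sign. Both they and Eilers et al. [3] single out the missing justification of the method as an open problem.

Our goal is to supply that justification for deterministic networks. We analyze backpropagation through time with a hard threshold in the forward pass and with the reset included in the differentiation. We add no noise and make no statistical assumption on the spike trains. The main results hold at every network size.

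Section 2 introduces an analog network, obtained by replacing each threshold with a rectifier. Section 3 states that its outputs are differences of convex functions, and that the surrogate gradient of the *spiking* network is a difference of approximate subgradients of those same functions. Three consequences follow.

- Line integrals of the surrogate gradient recover the true changes in the spiking loss, up to a vanishing error.
- Surrogate gradient descent follows gradient descent on the analog network.
- Wide SNNs with a positive definite tangent kernel fit their training data at a linear rate.

Section 4 gives exactly solvable examples that test the rate and the hypotheses. Section 5 compares with earlier work, and the appendices contain the proofs.

Our errors vanish as the time constants, measured in steps, grow. The results say nothing useful about networks run for only a handful of steps.

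## 2 Gradients in an Analog Network

Consider $N$ neurons driven for $T$ steps by arbitrary inputs $x_t$ with $\|x_t\|_\infty\le1$. A constant input coordinate provides biases. The currents $I_t$, the potentials $u_t$ and $v_t$ before and after reset, the outputs $s_t$, and the synaptic traces $y_t$ are vectors in $\mathbb R^N$. They obey

$$
I_t=Wy_{t-1}+Ux_t,\qquad u_t=\beta v_{t-1}+I_t,\qquad v_t=u_t-s_t,\qquad y_t=\alpha y_{t-1}+s_t/\tau, \tag{1}
$$

with $v_0=y_0=0$. Here

$$
\alpha=1-1/\tau,\qquad \beta=1-\lambda/\tau,\qquad T\le H\tau .
$$

The leak $\lambda\ge0$ and the horizon $H\ge1$ are fixed, and $\tau\ge\max(1,\lambda)$ is large. No sign, symmetry or contraction condition is placed on $W$.

The *analog network* closes (1) with a rectifier. We mark its variables with hats:

$$
\hat s_t=\max(\hat u_t,0).
$$

This is a recurrent ReLU network, so it has ordinary gradients almost everywhere.

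The trainable parameter $\theta$ ranges over $\Theta=[-1,1]^p$, and we put $\Theta'=[-\frac12,\frac12]^p$. Each entry of $W$ and $U$ has the form $c_0+c_1\theta_j$ for some $j$. This allows any box of weights, as well as frozen and shared weights. Let $w$ be the largest sum of the numbers $|c_0|+|c_1|$ over a row of $[W\ U]$.

A *readout* is a combination $f=\sum_{i,t}c_{i,t}y_{i,t}$ with $\sum|c_{i,t}|\le1$. A *loss* is $L=\ell(f_1,\dots,f_n)$, where $\ell:\mathbb R^n\to\mathbb R$ is $C^2$ and the readouts may belong to different input sequences. Their analog counterparts are $\hat f$ and $\hat L$.

For a single neuron, define the discounted charge received since time $k$:

$$
X_{k,t}=\sum_{j=k+1}^t\beta^{t-j}I_j,\qquad 0\le k\le t .
$$

The analog potential obeys $\hat v_t=\min(0,\beta\hat v_{t-1}+\hat I_t)$, a discounted form of Lindley's recursion [8]. By induction on $t$,

$$
\hat v_t=\min_{0\le k\le t}\hat X_{k,t}. \tag{2}
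$$

Differentiating the analog network thus means differentiating a minimizing term in (2).

We need one notion from convex analysis. A vector $\xi$ is a *$\delta$-subgradient* of a convex function $P$ at $\theta$ if

$$
P(\theta')\ge P(\theta)+\langle\xi,\theta'-\theta\rangle-\delta\qquad\text{for all }\theta'\in\Theta .
$$

Lipschitz constants of functions on $\Theta$ refer to $\|\cdot\|_\infty$.

## 3 Surrogate Gradients in a Spiking Network

The *spiking network* closes (1) with $s_t=\mathbf 1[u_t\ge1]$. This is the current-based leaky integrate-and-fire model with reset by subtraction. A neuron with steady current $I\in(0,1)$ fires on the order of $I\tau$ spikes per time constant.

Fix a Borel function $\varphi$, the surrogate. The *surrogate gradient* $Dz\in\mathbb R^p$ of a scalar variable $z$ is defined by applying the usual differentiation rules to (1), together with

$$
Ds_{i,t}=\varphi(u_{i,t}-1)\,Du_{i,t}.
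$$

Backpropagation through time returns exactly $DL=\sum_l\partial_l\ell(f_1,\dots,f_n)\,Df_l$.

**Assumption 1.** There are $a,c\in(0,1]$ such that $0\le\varphi\le2-c$ everywhere and $\varphi\ge c$ on $[0,a]$. Moreover, $z\varphi(-z)\to0$ as $z\to\infty$.

Our errors are expressed through

$$
\varepsilon=\inf_{R\ge1}\Big\{\frac R\tau+\sup_{z\ge R}z\varphi(-z)\Big\}.
$$

We have $\varepsilon\ge1/\tau$, and $\varepsilon\to0$ as $\tau\to\infty$. Throughout, $\tau$ is large enough that $\varepsilon\le1$. The usual surrogates, normalized to peak one, all satisfy Assumption 1:

| Surrogate | $\varepsilon$ |
|---|---|
| boxcar, triangle | $O(1/\tau)$ |
| sigmoid derivative, Gaussian | $O(\log\tau/\tau)$ |
| arctangent or fast-sigmoid derivative | $O(\tau^{-1/2})$ |

Call $\theta\in\Theta$ *admissible* if $I_{i,t}\le a$ for all neurons, times and input sequences under consideration. Negative currents are unrestricted. This condition asks that the time step resolve the spikes. Proposition 5 shows that rescaling the input by a constant makes all of $\Theta$ admissible for large $\tau$.

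The mechanism behind our results is visible in one neuron. Write $\varphi_t=\varphi(u_t-1)$ and $\varphi_0=1$. Differentiating the reset gives $Dv_t=(1-\varphi_t)(\beta Dv_{t-1}+DI_t)$, whose solution is

$$
Dv_t=\sum_{k=0}^tq_k\,DX_{k,t},\qquad q_k=\varphi_k\prod_{j=k+1}^t(1-\varphi_j),\qquad\sum_{k=0}^tq_k=1. \tag{3}
$$

The weights sum to one whatever $\varphi$ is. They concentrate on times at which the potential was near threshold and after which few spikes occurred. Those times nearly minimize $X_{k,t}$. Hence (3) approximately differentiates the minimum in (2). The next theorem carries this observation through an entire network, including its kinks.

**Theorem 1 (structure).** *Under Assumption 1 there is a constant $C$, depending only on $c,\lambda,H$, such that the following holds with $K=e^{C(1+w)}$. For every readout $f$ there are convex $K$-Lipschitz functions $P,Q:\Theta\to[-K,K]$ with $\hat f=P-Q$ such that, at every admissible $\theta$,*

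$$
|f(\theta)-\hat f(\theta)|\le K/\tau,\qquad Df(\theta)\in S_\varepsilon P(\theta)-S_\varepsilon Q(\theta).
$$

*Here $S_\delta P(\theta)$ is the set of $K\delta$-subgradients of $P$ at $\theta$ with $\ell_1$ norm at most $K$. For a feedforward network of depth $d$, one may take $K=(C(1+w))^d$.*

The constant $K$ does not depend on $\tau$ or on the inputs. It depends on the network's size only through $w$.

**Theorem 2 (consistency).** *Let $\theta(r)=\theta(0)+r\Delta$, $0\le r\le1$, be any segment of admissible points in $\Theta'$. Then*

$$
\int_0^1\Big|\langle Df(\theta(r)),\Delta\rangle-\frac{d}{dr}\hat f(\theta(r))\Big|\,dr\le10K\sqrt\varepsilon, \tag{4}
$$

$$
\Big|f(\theta(1))-f(\theta(0))-\int_0^1\langle Df(\theta(r)),\Delta\rangle\,dr\Big|\le12K\sqrt\varepsilon. \tag{5}
$$

*If all of $\Theta'$ is admissible and $\theta$ is uniform on $\Theta'$, then*

$$
\mathbb E\,\|Df(\theta)-\nabla\hat f(\theta)\|_1\le10pK\sqrt\varepsilon .
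$$

*The same bounds hold for a loss $L$, up to a factor depending only on $\ell$ and $K$.*

Inequality (5) involves only the spiking network. It is an approximate fundamental theorem of calculus for a piecewise constant function. In particular, the circulation of $DL$ around a fixed admissible polygon in $\Theta'$ tends to zero.

An averaged estimate leaves open whether training seeks out the exceptional parameters. The next theorem rules this out over any fixed number of updates. Let $L_k=\ell_k(f_{k,1},\dots,f_{k,n})$ be the loss used at update $k$, for example a minibatch loss. Compare

$$
\theta_{k+1}=\theta_k-\eta\,DL_k(\theta_k),\qquad \hat\theta_{k+1}=\hat\theta_k-\eta\,\nabla\hat L_k(\hat\theta_k),\qquad\hat\theta_0=\theta_0 .
$$

At a kink, the second iteration may use any measurable choice of Clarke subgradients of the readouts.

**Theorem 3 (training trajectories).** *Fix $\varphi,\lambda,H,w,p,n$, the functions $\ell_k$, and a joint probability density for $(\theta_0,\eta)$ on $\Theta'\times(0,\infty)$. For every $k$ and every $\delta>0$,*

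$$
\Pr\Big[\hat\theta_0,\dots,\hat\theta_k\in\Theta'\ \text{ and }\ \max_{j\le k}\|\theta_j-\hat\theta_j\|_\infty>\delta\Big]\longrightarrow0\qquad(\tau\to\infty).
$$

*The convergence is uniform over all networks, inputs and readouts for which all of $\Theta$ is admissible.*

For wide networks we obtain a quantitative guarantee. Take any network as a module, possibly deep or recurrent, with readouts $f_1,\dots,f_n$ for $n$ training inputs. Place $m$ copies in parallel, with outputs

$$
F_l=\frac1{\sqrt m}\sum_{j=1}^m\sigma_jf_l(\theta^j).
$$

The $\sigma_j$ are independent fair signs and stay frozen, so all learning passes through the spikes. Initialize the $\theta^j$ independently and uniformly on $\Theta'$, and fix targets $|Y_l|\le1$. Let $G_{ll'}=\mathbb E\langle\nabla\hat f_l(\theta),\nabla\hat f_{l'}(\theta)\rangle$ be the module's analog tangent kernel at initialization.

**Theorem 4 (global convergence).** *Suppose all of $\Theta$ is admissible and $G\succeq\gamma\,\mathrm{Id}$ with $\gamma>0$. Let $\delta,\kappa\in(0,1)$, and put $B=2K\sqrt n$ and $\rho=\big(\delta\gamma^2/(4000pB^4)\big)^2$. Assume*

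$$
m\ge\frac{400B^4}{\delta\gamma^2\rho^2},\qquad\varepsilon\le\rho,\qquad\tau\ge\frac{4\sqrt m\,B^3}{\gamma\kappa},\qquad0<\eta\le B^{-2}.
$$

*With probability at least $1-\delta$, surrogate gradient descent on $\frac12\|F-Y\|_2^2$ reaches $\|F-Y\|_2\le\kappa$ within*

$$
\Big\lceil\frac4{\eta\gamma}\log\frac{5B}{\kappa\sqrt\delta}\Big\rceil
$$

*updates.*

For every surrogate in the table, the required $m$ and $\tau$ are polynomial in $n,p,K,1/\gamma,1/\delta,1/\kappa$. The kernel hypothesis does not involve $\varphi$.

As an example, let the module be one neuron with readout $y_T$, $T\ge\tau$, and with constant, nonzero, pairwise nonparallel inputs $x^{(l)}$. With weights proportional to $\theta$, the function $\hat f_l$ is a fixed multiple of $(1-\alpha^T)\max(\langle\theta,x^{(l)}\rangle,0)$. These functions have kinks on distinct hyperplanes, so no nontrivial combination of them is constant. Hence $\gamma$ is bounded below independently of $\tau$.

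## 4 Exactly Solvable Examples

In this section $\beta=1$ and $T=\tau$. We observe the mean rate $\bar s=T^{-1}\sum_ts_t$. It equals $y_T+\tau^{-1}\sum_{t<T}y_t$, so it is twice a readout. Derivatives are taken with respect to a scalar weight $b$. When the reset is differentiated, (1) gives

$$
T\,D\bar s=\sum_tDI_t-Dv_T .
$$

### 4.1 The rate of convergence

Take $\varphi=\mathbf 1_{[-2,2]}$, so that $\varepsilon\le3/\tau$. Drive one neuron with $I_t=b-t/T$, where $b\in[\frac14,\frac12]$ and $T\ge4$. Put $t_0=\lfloor bT\rfloor$. For almost every $b$, the analog mean rate has derivative $t_0/T$.

In the spiking neuron $v_{t_0}\ge0$. For $1\le j\le\sqrt T$ we therefore have $u_{t_0+j}\ge-j(j+1)/(2T)\ge-1$, so $\varphi_{t_0+j}=1$. If $k$ is the last time with $\varphi_k=1$, then $Dv_T=T-k$. Thus

$$
D\bar s=\frac kT\ge\frac{t_0}T+\frac{\lfloor\sqrt T\rfloor}{T}.
$$

The order $\sqrt\varepsilon$ in Theorem 2 is attained, although the forward error is only $O(1/\tau)$.

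### 4.2 The tail and height of the surrogate

Let $0\le\varphi\le1$ be nondecreasing on $(-\infty,0]$, and suppose $z\varphi(-z)\not\to0$. By monotonicity there is $\mu\in(0,1)$ such that $\varphi(-1-T)\ge\mu/T$ for infinitely many integers $T$. A neuron with $I_t=b\in[-1,-\frac12]$ is silent in both networks. Yet for these $T$, every $\varphi_t$ is at least $\mu/T$, so

$$
D\bar s\ge1-\frac1T\sum_{j=1}^T\Big(1-\frac\mu T\Big)^j\ge1-\frac{1-e^{-\mu}}\mu>0 .
$$

Consider, then, surrogates with values in $[0,1]$ that are nondecreasing below threshold and bounded away from zero on $[0,a]$. *Such a surrogate is consistent for all networks, in the sense that the left side of (4) tends to zero, if and only if $z\varphi(-z)\to0$.* The identity straight-through rule $\varphi\equiv1$ fails this test.

Next take $\varphi=h\mathbf 1_{[-1,1]}$ and $I_t=b\in(0,1)$. Then $Dv_t=(1-h)(Dv_{t-1}+1)$, so

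$$
Dv_T=(1-1/h)\big((1-h)^T-1\big).
$$

This grows exponentially when $h>2$. The number 2 in Assumption 1 cannot be raised.

### 4.3 The reset and the synapses

Implementations often detach the reset, setting $Dv_t=Du_t$. Take $\varphi=\mathbf 1_{[-1,1]}$ and $I_t=\frac12+bx_t$, with $|b|\le\frac14$ and $T$ divisible by 5. Let $x_t=1$ for $t\le2T/5$ and $x_t=-1$ afterwards. Then $\bar s=\frac12-\frac b5+O(1/T)$, whereas the detached rule gives

$$
D\bar s=\frac1T\sum_{t\le T}\sum_{j\le t}x_j=\frac{7T}{50}-\frac1{10}>0 .
$$

The sign is wrong, so rescaling the step size cannot restore consistency.

Finally, make the synapses instantaneous, $y_t=s_t$, with the same $\varphi$ and with the reset differentiated. Let $T$ be large and even, and let $b\in[\frac14,\frac12]$. Neuron 1 receives $-b$ up to time $T/2$ and $1$ afterwards. Neuron 2 receives $\frac12-s_{1,t-1}$.

Put $t_1=T/2+\lceil bT/2\rceil$. Neuron 1 fires exactly at the times after $t_1$, so $\bar s_2=(1+b)/4+O(1/T)$. The only nonzero $Ds_{1,t}$ is $Ds_{1,t_1}=-T/2$. It reaches neuron 2 while that neuron's surrogate equals one. Hence $D\bar s_2=\frac12$, twice the true slope. Theorem 2 therefore fails without synaptic filtering.

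## 5 Discussion

The closest work is that of Gygax and Zenke [4]. They interpret surrogate derivatives in stochastic networks, with the surrogate matched to the escape noise, and show that surrogate gradients generally have no potential function. Theorem 2 identifies a regime in which that obstruction vanishes without noise, and identifies the limiting potential.

Eilers et al. [3] derive a surrogate tangent kernel for wide multilayer perceptrons. Their theorem on training assumes a differentiable forward activation and positivity of a kernel that depends on the surrogate. Yin et al. [17] and Jeong et al. [7] analyze straight-through training of two-layer binary networks on Gaussian data. These models have no membrane dynamics. Nicholson [12] proves convergence for an SNN whose forward pass has also been smoothed.

Other work relates spikes to rates. The balance between injected charge, emitted spikes and residual potential, our equation (6), is used by Tang, Lin and Davies [15] and by Rueckauer et al. [14] to analyze firing rates. Meng et al. [10] build a training rule directly on a rate model. Xiao et al. [16] obtain a descent direction for a modified online rule, under assumptions on the rate errors. Yu et al. [18] relate backpropagation through time to a rate-based rule that still contains the surrogate, assuming exact or approximate temporal decorrelation. To our knowledge, convergence of the ordinary surrogate gradient to a true gradient, independent of the surrogate, had not been proved.

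The theorems agree with two experimental findings. The shape of a surrogate matters less than its scale [19], and SNNs trained by surrogate gradients develop representations similar to those of analog networks [9]. We do not claim that those experiments lie in our asymptotic regime.

Several of our tools are classical. The calculus of differences of convex functions goes back to Hartman [5]. The null-set argument for Theorem 3 is in the spirit of Bianchi et al. [1]. Theorem 4 follows the scheme of Du et al. [2].

The failure for instantaneous synapses in Section 4.3 used a time-varying input. For feedforward networks with constant inputs, Appendix D recovers consistency without filtering and without any bound on the currents. Reset to zero and sparse firing remain outside our analysis. Also, the constant $K$ is a worst-case bound and can be very large.

# Appendices

## A Identities for a Single Neuron

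Fix a neuron, a time $t$, and an admissible $\theta$. Unrolling (1) gives the charge balance

$$
v_t=\beta^{t-k}v_k+X_{k,t}-\sum_{j=k+1}^t\beta^{t-j}s_j. \tag{6}
$$

Write $X_*=\min_{0\le k\le t}X_{k,t}$.

**Proposition 1.** *We have $0\le v_t-X_*\le1$. At every spike time $k$, $\varphi_k\ge c$.*

*Proof.* If $v_{k-1}<1$, then $u_k<1+a$. Without a spike, $v_k=u_k<1$. With a spike, $v_k=u_k-1\in[0,a)$, and so $\varphi_k\ge c$. By induction, $v_k<1$ for all $k$.

Equation (6) now gives $v_t\le1+X_{k,t}$ for every $k$. Next let $k$ be the last spike time up to $t$, or $0$ if there is none. Then $v_k\ge0$, and (6) gives $v_t\ge X_{k,t}\ge X_*$. ∎

**Proposition 2.** *Identity (3) holds. Moreover, there is a probability vector $(\pi_0,\dots,\pi_t)$ such that*

$$
|q_k|\le\frac2c\,\pi_k,\qquad\sum_k\pi_k(X_{k,t}-X_*)\le\Big(1+\frac1c+H\Big)\tau\varepsilon .
$$

*Proof.* The recursion for $Dv_t$ gives

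$$
Dv_t=\sum_{j=1}^t\beta^{t-j}\prod_{l=j}^t(1-\varphi_l)\,DI_j .
$$

Since $\varphi_0=1$, telescoping gives $\sum_{k<j}q_k=\prod_{l=j}^t(1-\varphi_l)$ for $1\le j\le t+1$. This proves (3).

Put $g_k=|1-\varphi_k|\in[0,1]$ and $\pi_k=(1-g_k)\prod_{j=k+1}^tg_j$. The same telescoping gives $\sum_{k<j}\pi_k=\prod_{l=j}^tg_l$, so $\pi$ is a probability vector. We have

$$
\tfrac c2\varphi_k\le\min(\varphi_k,2-\varphi_k)=1-g_k\le\varphi_k .
$$

Hence $|q_k|\le2\pi_k/c$ and $\pi_k\le\varphi_k$.

Let $n_k$ count the spikes in $(k,t]$. By (6) and Proposition 1,

$$
X_{k,t}-X_*\le1+n_k+\max(-v_k,0).
$$

At a spike time $j$ we have $g_j\le1-c$. Therefore

$$
\sum_k\pi_kn_k=\sum_{j\le t:\,s_j=1}\ \prod_{l=j}^tg_l\le\sum_{r\ge1}(1-c)^r\le\frac1c .
$$

If $v_k<0$, there is no spike at $k$, so $\varphi_k=\varphi(-z_k)$ with $z_k=1-v_k$. Separate the cases $z_k<R$ and $z_k\ge R$, and use $\pi_k\le\varphi_k$ in the second. This gives

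$$
\sum_k\pi_k\max(-v_k,0)\le R+T\sup_{z\ge R}z\varphi(-z).
$$

The infimum over $R\ge1$ is at most $H\tau\varepsilon$. Add the three contributions and use $\tau\varepsilon\ge1$. ∎

## B Convex Decomposition of a Network

We follow the analog value, the spiking value and the surrogate gradient together. The argument has three steps.

- Multiplication by a trainable weight preserves the structure in Theorem 1.
- A neuron preserves it too, at a cost governed by the *time average* of the costs of its currents.
- This averaging allows a Gronwall bound independent of $\tau$.

A *signal* is a triple $Z=(\hat z,z,Dz)$. Here $\hat z$ is a real function on $\Theta$, while $z$ and $Dz$ are functions on the admissible set with values in $\mathbb R$ and $\mathbb R^p$. Signals form a commutative algebra under componentwise linear operations and the product

$$
Z_1Z_2=(\hat z_1\hat z_2,\ z_1z_2,\ z_1Dz_2+z_2Dz_1).
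$$

Every scalar network variable is a signal, and the equations (1) are identities between signals.

Say that $Z$ is *convex of size $M$* if $\hat z$ is convex, $M$-Lipschitz and bounded in absolute value by $M$, and at every admissible point

$$
|z-\hat z|\le M/\tau,\qquad\|Dz\|_1\le M,\qquad Dz\text{ is an }M\varepsilon\text{-subgradient of }\hat z .
$$

Say that $Z$ *has size $M$* if it is a difference of two convex signals of size $M$. Sizes are upper bounds and need not be minimal.

If each $Z_j$ has size $M_j$, then $\sum c_jZ_j$ has size $\sum|c_j|M_j$. Nonnegative combinations of convex signals are convex, with the same size bound. The constant $1$ and each coordinate $\theta_j$ are convex of size $1$. Below, $C$ denotes constants depending only on $c,\lambda,H$.

**Proposition 3.** *If $Z$ has size $M$, then $\theta_jZ$ has size $CM$.*

*Proof.* First let $Z$ be convex of size $M$ with $\hat z\ge0$. We claim that $Z^2$ is convex of size $6M^2$.

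The function $\hat z^2$ is convex, bounded by $M^2$, and $2M^2$-Lipschitz. Since $|z|\le2M$, we have $|z^2-\hat z^2|\le3M^2/\tau$ and $\|2zDz\|_1\le4M^2$. Also,

$$
\hat z(\theta')^2-\hat z(\theta)^2\ge2\hat z(\theta)\big(\hat z(\theta')-\hat z(\theta)\big)\ge2\hat z(\theta)\langle Dz,\theta'-\theta\rangle-2M^2\varepsilon .
$$

Replacing the last $\hat z(\theta)$ by $z(\theta)$ costs at most $4M^2/\tau\le4M^2\varepsilon$. This proves the claim.

For the proposition, linearity and scaling reduce us to a convex $Z$ of size $1$. The signals $Z_1=\theta_j+1$ and $Z_2=Z+1$ are convex and have nonnegative first components. Apply the claim to the three squares in

$$
\theta_jZ=\tfrac12(Z_1+Z_2)^2-\tfrac12Z_1^2-\tfrac12Z_2^2-\theta_j-Z-1. \qquad∎
$$

**Proposition 4.** *Suppose the currents $I_1,\dots,I_t$ of a neuron have sizes $M_1,\dots,M_t$. Put $\bar M=\tau^{-1}\sum_{j\le t}M_j$. Then $v_t/\tau$ and $y_t$ have size $C(1+\bar M)$.*

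*Proof.* Write $I_j=I_j^+-I_j^-$, with both parts convex of size $M_j$. Define

$$
A=\frac1\tau\sum_{j\le t}\beta^{t-j}I_j^+,\qquad
Z_k=A-\frac{X_{k,t}}\tau=\frac1\tau\Big(\sum_{j\le k}\beta^{t-j}I_j^++\sum_{k<j\le t}\beta^{t-j}I_j^-\Big).
$$

These signals are convex of size $\bar M$. To treat $v_t/\tau$, it suffices to bound the size of $Z=A-v_t/\tau$. By (2), Proposition 1 and (3), respectively,

$$
\hat z=\max_k\hat z_k,\qquad\big|z-\max_kz_k\big|\le1/\tau,\qquad Dz=\sum_kq_kDz_k .
$$

Thus $\hat z$ is convex, $\bar M$-Lipschitz and bounded by $\bar M$, and $|z-\hat z|\le(1+\bar M)/\tau$.

At an admissible point,

$$
\hat z-\hat z_k\le\frac{2\bar M+X_{k,t}-X_*}\tau .
$$

Since $\hat z\ge\hat z_k$ everywhere, $Dz_k$ is a $\delta_k$-subgradient of $\hat z$, where

$$
\delta_k=3\bar M\varepsilon+(X_{k,t}-X_*)/\tau .
$$

Proposition 2 gives $\sum_k\pi_k\delta_k\le C(1+\bar M)\varepsilon$.

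The $q_k$ may be negative. Put $\Lambda=2/c$ and write $Z=Z^+-Z^-$, where

$$
Z^+=\Big((1+\Lambda)\hat z,\ (1+\Lambda)z,\ \sum_k(q_k+\Lambda\pi_k)Dz_k\Big),\qquad
Z^-=\Big(\Lambda\hat z,\ \Lambda z,\ \sum_k\Lambda\pi_kDz_k\Big).
$$

In both sums the $k$th weight lies in $[0,2\Lambda\pi_k]$. At every admissible $\theta$, the weights total $1+\Lambda$ and $\Lambda$, respectively. Adding the subgradient inequalities with these weights shows that $Z^\pm$ are convex of size $C(1+\bar M)$.

For the trace, substitute $s_k=I_k+\beta v_{k-1}-v_k$ into $y_t=\tau^{-1}\sum_{k\le t}\alpha^{t-k}s_k$:

$$
y_t=\frac1\tau\sum_{k\le t}\alpha^{t-k}I_k-\frac{v_t}\tau+(\beta-\alpha)\sum_{k<t}\alpha^{t-1-k}\,\frac{v_k}\tau .
$$

Each $v_k/\tau$ has size $C(1+\bar M)$, and $t|\beta-\alpha|\le H|1-\lambda|$. The bound for $y_t$ follows. ∎

**Proof of Theorem 1.** We construct, by induction on $t$, a common size $M_t$ for all the currents $I_{i,t}$. Put $\Gamma_t=1+\tau^{-1}\sum_{k\le t}M_k$.

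By Proposition 4, every $y_{i,t-1}$ has size $C\Gamma_{t-1}$. By (1) and Proposition 3, we may take $M_t=C_1w\Gamma_{t-1}$, where $C_1$ depends only on $c,\lambda,H$. Hence

$$
\Gamma_t=(1+C_1w/\tau)^t\le e^{C_1wH}.
$$

Every trace, and therefore every readout, has size $e^{C(1+w)}$. Unpacking the definition of size gives the theorem, after doubling $K$ to cover the forward errors of the two convex parts.

In a feedforward network, induct on layers instead. If the traces in earlier layers have size $M$, the currents of the next layer have size $Cw(1+M)$. Its traces then have size $C(1+w)(1+M)$. This gives the second value of $K$. ∎

**Proposition 5.** *If $\tau\ge2wK/a$ and all analog currents at $\theta\in\Theta$ are at most $a/2$, then $\theta$ is admissible. In particular, for such $\tau$, multiplying the inputs by $\min\{1,a/(2wK)\}$ makes all of $\Theta$ admissible. This only rescales the analog variables.*

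*Proof.* Suppose the spiking currents are at most $a$ before time $t$. Theorem 1 with horizon $t-1$ gives $\|y_{t-1}-\hat y_{t-1}\|_\infty\le K/\tau$. Thus $I_{i,t}\le\hat I_{i,t}+wK/\tau\le a$, and induction applies.

For the second statement, the doubling of $K$ in the last proof gives $|\hat y_{i,t}|\le K$, so $|\hat I_{i,t}|\le wK$. All analog variables are positively homogeneous in the input sequence. ∎

## C Surrogate Gradients and Gradient Descent

Approximate subdifferentials can be large near kinks, but they are small on average.

**Proposition 6.** *Let $P$ be convex and $K$-Lipschitz on $\Theta$, and let $0<\delta\le1$. Along any segment $\theta(r)=\theta(0)+r\Delta$ in $\Theta'$, the set $\langle S_\delta P(\theta(r)),\Delta\rangle$ lies in an interval $J(r)$ with*

$$
\int_0^1|J(r)|\,dr\le5K\sqrt\delta .
$$

*This interval also contains $\frac d{dr}P(\theta(r))$ wherever the derivative exists. For $\theta$ uniform on $\Theta'$, the expected $\ell_1$ diameter of $S_\delta P(\theta)$ is at most $5pK\sqrt\delta$.*

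*Proof.* Put $h=\sqrt\delta/2$. Since $\|\Delta\|_\infty\le1$, the function $\psi(r)=P(\theta(r))$ is defined, convex and $K$-Lipschitz on $[-h,1+h]$. Testing the subgradient inequality at $r\pm h$ shows that we may take

$$
J(r)=\Big[\frac{\psi(r)-\psi(r-h)-K\delta}h,\ \frac{\psi(r+h)-\psi(r)+K\delta}h\Big].
$$

By convexity it contains $\psi'(r)$. Its integrated length is

$$
\frac{2K\delta}h+\frac1h\Big(\int_1^{1+h}-\int_0^h\Big)\big(\psi(r)-\psi(r-h)\big)\,dr\le\frac{2K\delta}h+2Kh=5K\sqrt\delta .
$$

For the last statement, apply this bound to the unit segments parallel to each coordinate axis. Then use Fubini's theorem and sum over coordinates. ∎

**Proof of Theorem 2.** Apply Proposition 6 to $P$ and $Q$ with $\delta=\varepsilon$. This gives (4) and the bound in expectation. The Lipschitz function $\hat f(\theta(r))$ is the integral of its derivative. Replacing $\hat f$ by $f$ at the endpoints costs at most $2K/\tau\le2K\sqrt\varepsilon$, which gives (5).

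For a loss, use the chain rule. The readouts stay in $[-2K,2K]$, and $\|Df_l\|_1\le2K$. The values of $\ell$ and $\nabla\ell$ at the spiking and analog readouts differ by $O(1/\tau)$. ∎

The next proof uses Alexandrov's theorem in the following form [13, Theorem 13.51]. For a finite convex function on an open convex set, the gradient exists almost everywhere, and it is almost everywhere differentiable relative to the set on which it exists.

**Proof of Theorem 3.** Suppose the probability stays bounded away from zero along a sequence of instances with $\tau\to\infty$. The first $k$ updates involve finitely many functions $P,Q$ from Theorem 1. By the Arzelà–Ascoli theorem, we may assume that they all converge uniformly to convex limits. These limits define losses $L_j^\infty$. Let $E$ be the set of interior points of $\Theta$ at which all the convex limits are differentiable. It has full measure in $\Theta$.

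*Step 1: convergence of gradients.* Let $\theta^{(\tau)}\to\theta\in E$. Elements of $S_\varepsilon P(\theta^{(\tau)})$ are bounded. Passing to the limit in their defining inequality shows that every limit point is a subgradient of $P^\infty$ at $\theta$, and so equals $\nabla P^\infty(\theta)$. The same holds for $Q$.

Both $Df$ and the Clarke subgradients of $\hat f$ lie in $S_\varepsilon P-S_\varepsilon Q$ at interior points. The readout values also converge. Therefore $DL_j(\theta^{(\tau)})$ and $\nabla\hat L_j(\theta^{(\tau)})$ both tend to $\nabla L_j^\infty(\theta)$.

*Step 2: avoiding null sets.* On $E\times(0,\infty)$ define

$$
\Phi_j(\theta,\eta)=\big(\theta-\eta\nabla L_j^\infty(\theta),\ \eta\big).
$$

By Alexandrov's theorem and the chain rule, $\nabla L_j^\infty$ has a derivative $A(\theta)$ relative to $E$ at almost every $\theta$. The derivative of $\Phi_j$ is then block triangular, with diagonal blocks $\mathrm{Id}-\eta A(\theta)$ and $1$. It is invertible for all but at most $p$ values of $\eta$.

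Hence, for almost every point $\zeta$ of the domain, there is an integer $M$ such that

$$
\|\Phi_j(\zeta')-\Phi_j(\zeta)\|\ge\|\zeta'-\zeta\|/M
$$

for all $\zeta'$ in the domain within distance $1/M$ of $\zeta$. Split the points with a given $M$ into countably many sets of diameter less than $1/M$. On each of them, $\Phi_j$ has a Lipschitz inverse. Lipschitz maps between subsets of $\mathbb R^{p+1}$ send null sets to null sets. So preimages of null sets under $\Phi_j$ are null.

*Step 3: conclusion.* By Step 2, for almost every $(\theta_0,\eta)$, the iteration $\theta_{j+1}^\infty=\theta_j^\infty-\eta\nabla L_j^\infty(\theta_j^\infty)$ stays in $E$ as long as it stays in $\Theta'$. By Step 1 and induction, $\theta_j$ and $\hat\theta_j$ both converge to $\theta_j^\infty$. This holds up to and including time $k$ or the first exit from $\Theta'$, whichever comes first.

If an exit occurs by time $k$, then $\hat\theta_j$ also exits for large $\tau$, because $\Theta'$ is closed. Otherwise $\max_{j\le k}\|\theta_j-\hat\theta_j\|_\infty\to0$. In both cases the event in the theorem eventually fails. Dominated convergence gives a contradiction. ∎

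**Proof of Theorem 4.** Unmarked norms are Euclidean or operator norms. Write $\hat f_l=P_l-Q_l$. Let $e_k=\hat F-Y$ be the analog residual evaluated at the $k$th *surrogate* iterate, and let $J_0$ be the Jacobian of $\hat F$ at initialization. Note that $\gamma\le\|G\|\le B^2$, so $\rho<1/3$.

*Step 1: initialization.* Let $\omega_{lj}$ be the $\ell_1$ diameter of

$$
\mathcal S_{lj}=S_{3\rho}P_l(\theta_0^j)-S_{3\rho}Q_l(\theta_0^j),
$$

and put $\Omega^2=m^{-1}\sum_{l,j}\omega_{lj}^2$. We have $\omega_{lj}\le4K$, and Proposition 6 gives $\mathbb E\,\omega_{lj}\le10pK\sqrt{3\rho}$. Hence $\mathbb E\,\Omega^2\le18pB^2\sqrt\rho$.

Independence gives $\mathbb E\|J_0J_0^\top-G\|_F^2\le B^4/m$, and the random signs give $\mathbb E\|e_0\|^2\le2B^2$. By Markov's inequality, each of the following fails with probability at most $\delta/3$:

$$
\Omega\le\frac\gamma{8B},\qquad\|J_0J_0^\top-G\|\le\frac\gamma4,\qquad\|e_0\|\le B\sqrt{6/\delta}.
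$$

Assume that all three hold.

*Step 2: Jacobians near initialization.* If $\|\theta-\theta_0^j\|_\infty\le\rho$, then $S_\varepsilon P_l(\theta)\subseteq S_{3\rho}P_l(\theta_0^j)$. Indeed, $\varepsilon\le\rho$, and moving the base point changes the value and the linear term by at most $K\rho$ each. The same holds for $Q_l$.

Consider an update for which every block starts and ends within $\rho$ of its initial value. Let $\tilde J$ be the surrogate Jacobian at its start. The mean value theorem for convex functions [6, Chapter D] expresses each increment of $P_l$ or $Q_l$ through a subgradient at a point of the segment. This yields a matrix $J'$ with

$$
e_{k+1}=e_k-\eta J'\tilde J^\top(F-Y).
$$

In each of $J_0$, $\tilde J$ and $J'$, the $(l,j)$ block is $\sigma_j/\sqrt m$ times an element of $\mathcal S_{lj}$. These matrices thus have norm at most $B$ and pairwise distances at most $\Omega$. It follows that

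$$
\|J'\tilde J^\top-G\|\le2B\Omega+\gamma/4\le\gamma/2 .
$$

*Step 3: contraction.* By Theorem 1,

$$
\|F-\hat F\|\le\frac{\sqrt m\,B}{2\tau}\le\frac{\gamma\kappa}{8B^2}\le\frac\kappa8 .
$$

As long as $\|F-Y\|>\kappa$, we therefore have $\|e_k\|\ge\kappa/2$ and $\|F-Y\|\le2\|e_k\|$. Update $k$ then moves each block by at most $2\eta B\|e_k\|/\sqrt m$.

Suppose the target has not been reached and $\|e_i\|\le(1-\eta\gamma/4)^i\|e_0\|$ for all $i\le k$. The total movement of each block, including update $k$, is at most

$$
\frac{8B\|e_0\|}{\gamma\sqrt m}\le\rho .
$$

Step 2 applies. Since $\|\mathrm{Id}-\eta G\|\le1-\eta\gamma$,

$$
\|e_{k+1}\|\le(1-\eta\gamma/2)\|e_k\|+\eta\gamma\kappa/8\le(1-\eta\gamma/4)\|e_k\| .
$$

This closes the induction. After the stated number of updates it would give $\|e_k\|<\kappa/2$, so the target has been reached by then. ∎

## D Instantaneous Synapses and Constant Inputs

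Consider a fixed feedforward spiking network with $\beta=1$, $y_t=s_t$ and a constant input $x$. Define its limiting rates layer by layer:

$$
z=Wr+Ux,\qquad r_i=\min\{1,\max(z_i,0)\}.
$$

**Proposition 7.** *Let $\varphi$ be continuous, with $0<\varphi\le1$ and $|\zeta|\varphi(\zeta)\to0$ as $|\zeta|\to\infty$. At any parameter where no $z_i$ equals $0$ or $1$, the mean rates satisfy $\bar s_i\to r_i$ and $D\bar s_i\to\nabla r_i$ as $T\to\infty$.*

*Proof.* We show in topological order that each neuron has three properties: $\sum_{k\le t}s_k=rt+O(1)$, the sequence $Ds_t$ is bounded, and its time averages tend to $\nabla r$.

If all predecessors of a neuron have these properties, then $X_{k,t}=z(t-k)+O(1)$ uniformly. Also, $DI_t$ is bounded and its time averages tend to $\nabla z$.

Suppose $0<z<1$. A maximal run of silent steps starts from $v\ge0$, so $u_t$ is bounded below on it. A maximal run of spikes starts from $v<1$, so $u_t$ is bounded above on it. Both bounds are uniform, and thus $\varphi_t$ is bounded away from zero. The recursion $Dv_t=(1-\varphi_t)(Dv_{t-1}+DI_t)$ then keeps $Dv_t$ bounded. The three properties follow from $s_t=I_t+v_{t-1}-v_t$ and its surrogate derivative.

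Suppose $z<0$. At a spike time $t$, the spike count is at most $X_{0,t}$, so there are finitely many spikes. Thus $u_t=zt+O(1)$. Suppose instead $z>1$. Then $u_t\ge X_{0,t}-t\to\infty$, so the neuron eventually fires at every step, and $u_t=(z-1)t+O(1)$.

In both of these cases the spike count is $rt+O(1)$ and $\varphi_t=o(1/t)$. Since $0\le\varphi\le1$, we have $Du_t=O(t)$. Hence $Ds_t\to0=\nabla r$. ∎
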